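# Approximability of the Two-Stage Stochastic Knapsack problem with a single random factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kosuch proved that the Two-Stage Knapsack problem with $n$ items and $K$ scenarios has no $K^{-1/2+\epsilon}$-approximation algorithm unless P = NP. That bound comes from the multiply-constrained knapsack problem, so it gives nothing when all weights rise and fall together. We show that the problem remains hard even when every weight is an increasing affine function $a_i+b_i\xi$ of one scalar random variable $\xi$. With data encoded in binary, no ratio $K^{-1+\epsilon}$ or $n^{-1+\epsilon}$ is then achievable unless P = NP, and both exponents are optimal. The terms $a_i$ are essential: without them, that is, when only the capacity is random, we give an $\Omega(1/\log^4 n)$-approximation algorithm. We also settle the conjecture that the ratio $1/2$ cannot be beaten for constant $K$, which turns out to be false. However, under the Almost-Exponential Time Hypothesis, $1/2$ is the exact threshold when $K$ is arbitrary, the scenarios are totally ordered and items can only be added.

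**Keywords:** two-stage stochastic programming, stochastic knapsack problem, factor model, random capacity, non-approximation

## 1. Introduction

A knapsack often has to be packed before the weights of its items are known. In the Two-Stage Knapsack problem ($TSKP$) the packing can be repaired once the weights are revealed. Chosen items may be rejected at a penalty, and other items may be added for a reduced reward.

Kosuch [1] began the study of the approximability of the $TSKP$ with $K$ explicitly listed scenarios. She ruled out the ratio $K^{-1/2+\epsilon}$ unless P = NP, and gave a $1/n$-approximation algorithm. For constant $K$ she obtained the ratio $1/2-\epsilon$ when items can only be added, and she conjectured that $1/2$ cannot be beaten for constant $K$.

Her reduction turns each constraint of a multiply-constrained knapsack problem ($MCKP$) into a scenario. Combined with the hardness of packing integer programs due to Dean, Goemans and Vondrák [2], and with Zuckerman's theorem [3], it even rules out the ratio $K^{-1+\epsilon}$. To our knowledge this is the strongest bound available. It needs many mutually incomparable weight vectors.

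In applications, the uncertainty often has a single source, and the scenarios run from best to worst. The corresponding $MCKP$ is then an ordinary knapsack problem. One might expect the $TSKP$ to become easy too, and we know of no earlier lower bound for this case beyond NP-hardness. We obtain the following results.

1. **One affine factor.** Let $\chi_i=a_i+b_i\xi$ with $a_i,b_i>0$. Unless P = NP, no ratio $\max\{n,K\}^{-1+\epsilon}$ is achievable (Theorem 4.1). The ratios $1/n$ and $1/(K+1)$ are achievable for arbitrary scenarios, so both exponents are optimal.
2. **Random capacity.** If all $a_i$ vanish, the ratio $\Omega(1/\log^4 n)$ is achievable for arbitrary $K$, rewards and penalties (Theorem 6.1).
3. **Adding only.** For totally ordered scenarios, the ratio $1/2-\epsilon$ is achievable for arbitrary $K$. The ratio $1/2+\epsilon$ is not, assuming the Almost-Exponential Time Hypothesis (Theorem 4.3).
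4. **Constant $K$.** There is a polynomial-time approximation scheme (PTAS), contrary to the conjecture in [1] (Proposition 5.2).

In [1], the variants with only additions and with only rejections inherit the same lower bound from the $MCKP$. Our first result also holds with only rejections, so ordering the scenarios separates the two variants sharply. Our hard instances use numbers of polynomial bit length but exponential range. As the model of [1] permits, they contain items that exceed the capacity in some scenarios.

Several ingredients come from earlier work. The use of an item that almost fills the knapsack to exclude its neighbours in a graph goes back to [2]. Lexicographic graph products are a classical way to amplify gaps [4]; here they serve to save scenarios. Theorem 4.3 starts from Manurangsi's hardness result for dense subgraphs [5]. Section 5 is a direct application of linear programming arguments known for the $MCKP$ [6, 7] and its multiple-choice version [8]. The dyadic grouping in Section 6 is familiar from independent sets of rectangles [9].

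In related work, Buchheim [10] shows that exact two-stage stochastic linear optimization is #P-hard with a single random variable. Knapsack problems with random capacity are studied in [11, 12], with a penalty on the amount of overflow instead of the rejection of whole items.

Section 2 fixes the model. Section 3 encodes graphs by one-factor instances, and Section 4 proves the lower bounds. Sections 5 and 6 contain the algorithms.

## 2. Mathematical Formulation

An instance has $n$ items, a capacity $c>0$, and $K$ scenarios with probabilities $p^k>0$ and weights $\chi_i^k>0$. Item $i$ has a second-stage reward $\bar r_i$, a first-stage reward $r_i$ and a penalty $d_i$, where $0<\bar r_i<r_i<d_i$. All data are rational and encoded in binary. We write $r(S)=\sum_{i\in S}r_i$, and similarly for other vectors.

A solution consists of a first-stage set $S$ and, for each scenario $k$, a rejected set $D^k\subseteq S$ and an added set $Y^k$ disjoint from $S$. The $TSKP$ is to maximize

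$$f(S)=r(S)+\sum_{k=1}^K p^k\max_{D^k,Y^k}\left\{\bar r(Y^k)-d(D^k)\;:\;\chi^k\big((S\setminus D^k)\cup Y^k\big)\le c\right\}.$$

In the $RejTSKP$ all $Y^k$ are empty. In the $AddTSKP$ all $D^k$ are empty, so $S$ must fit in every scenario.

A $\rho$-approximation algorithm runs in polynomial time and attains a value of at least $\rho\cdot OPT$. Our lower bounds hold even if it only has to output $S$. Our algorithms also output the second-stage decisions.

**Definition 2.1.** An instance is

- *ordered* if its scenarios can be numbered so that $\chi^1\le\dots\le\chi^K$ componentwise;
- a *one-factor* instance if $\chi_i^k=a_i+b_i\xi^k$ with $a_i,b_i,\xi^k\ge0$;
- a *random-capacity* instance if, in addition, all $a_i$ are zero.

Each class contains the next. Dividing the constraints by $\xi^k$ shows that the last class describes deterministic weights $b_i$ and a random capacity $c/\xi$.

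### 2.1. Example of a one-factor instance

A carrier accepts delivery orders for a working day of length $c$. Order $i$ requires a handling time $a_i$ and a trip of length $b_i$. The travel time $\xi$ per unit of distance depends on the weather and becomes known in the morning. The carrier may then cancel accepted orders against compensation, or take on further orders at a discount.

### 2.2. Properties of the TSKP

**Property 1.** The value of a solution is the sum of the *contributions* of its items, each being the item's expected reward minus its expected penalty. Deleting an item from both stages preserves feasibility and all other contributions. The largest possible contribution $R_i$ of item $i$ is attained by a solution using only that item, and is computable in polynomial time. Choosing the best item gives the ratio $1/n$ [1, Section 5.2].

**Property 2.** Let $OPT_0$ be the optimum when additions are forbidden. Separating the first-stage items of a solution from its added items gives
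$$OPT\le OPT_0+f(\emptyset).$$
This argument is used in [1, Section 5.3]. The value $f(\emptyset)$ is an average of $K$ knapsack optima, so it has a fully polynomial-time approximation scheme (FPTAS) [13].

## 3. Encoding a graph by a one-factor instance

Let $H$ be a graph on $\{1,\dots,n\}$. An *interval description* of $H$ is a set $\mathcal T$ of triples $(i,l,u)$ with $i<l\le u\le n$ such that, for each $i$, the integer intervals $[l,u]$ partition the set of neighbours $j>i$ of $i$.

For a vertex set $S$, let $I(S)$ consist of those $i\in S$ that have no neighbour $j>i$ in $S$. The set $I(S)$ is independent.

We use one scenario for each triple $(i,l,u)$. In it, item $i$ almost fills the knapsack. Items $j<i$ do not fit at all, and their first-stage rewards compensate for this. Items with $i<j<l$ fit beside $i$, and items $j>u$ have negligible penalties. Thus only the items in $[l,u]$ are in real conflict with $i$.

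**Proposition 3.1.** *From an interval description $\mathcal T$ of $H$, one can construct in polynomial time a one-factor instance with $n$ items, $K=|\mathcal T|+1$ scenarios and all $a_j,b_j>0$, such that*

*(a) $f(S)\ge|S|/2$ for every independent set $S$;*

*(b) $f(S)\le|I(S)|+1/2$ for every set $S$.*

*Both statements hold for the $TSKP$ and for the $RejTSKP$.*

*Proof.* Put $c=1$, $B=4^{n+1}$, $M=2K$, and
$$a_j=4^j/B,\qquad b_j=B^{-j},\qquad d_j=M^{n+1-j},\qquad \bar r_j=\frac1{2n}.$$
Note that $\sum_j a_j<1/3$ and $\sum_{j<l}a_j<a_l/3$. The scenario of a triple $\tau=(i,l,u)$ has
$$\xi^\tau=B^i(1-a_i-a_l/2),\qquad p^\tau=M^{u-n-1}.$$
These probabilities sum to at most $(K-1)/M<1/2$. The remaining probability goes to a scenario with $\xi=0$. Finally, set
$$r_j=1+d_j\Pr(\chi_j>1).$$
Then $\bar r_j<1\le r_j<1+d_j/2\le d_j$, so the instance is valid. All numbers have polynomial bit length.

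We have $1/2<1-a_i-a_l/2<1$ and $1/B\le a_j/4$. Hence the weights in scenario $\tau=(i,l,u)$ satisfy
$$\chi_j^\tau>1\quad(j<i),\qquad \chi_i^\tau=1-\frac{a_l}2,\qquad a_j\le\chi_j^\tau\le\frac54a_j\quad(j>i).\tag{1}$$

A first-stage item must be rejected whenever its weight exceeds 1. The expected penalty for these rejections cancels the second term of $r_j$. Call all other rejections *avoidable*. The value of a solution therefore equals $|S|$, minus the expected penalty for avoidable rejections, plus between $0$ and $1/2$ for additions. An avoidable rejection of $j$ in scenario $(i,l,u)$ costs
$$p^\tau d_j=M^{u-j}.\tag{2}$$

(a) Add nothing, and keep all of $S$ when $\xi=0$. Consider a scenario $(i,l,u)$. If $i\notin S$, keep all $j\in S$ with $j>i$. By (1) they weigh less than $5/12$ together, and there is no avoidable rejection.

If $i\in S$, keep $S\cap[i,l-1]$. Its weight is at most $1-a_l/2+5a_l/12<1$. Since $S$ is independent, it does not meet $[l,u]$. So all avoidable rejections concern items $j>u$, and each costs at most $1/M$. Over all scenarios they cost at most $|S|(K-1)/M\le|S|/2$.

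(b) Let $i\in S\setminus I(S)$. There is a triple $(i,l,u)$ with some $j\in S\cap[l,u]$. In its scenario, each of $i$ and $j$ fits alone, but together they weigh at least $1-a_l/2+a_l>1$. One of them is rejected avoidably, at a cost of at least 1 by (2). Different items $i$ give different scenarios. The total cost is thus at least $|S|-|I(S)|$. □

## 4. Non-approximability results for the TSKP with ordered scenarios

We use Zuckerman's theorem [3]: for every $\eta>0$, it is NP-hard to approximate a maximum independent set of an $N$-vertex graph within ratio $N^{-1+\eta}$.

With one triple per edge, Proposition 3.1 gives only the exponent $1/2$ in $K$. To reach the exponent 1, we need hard graphs whose interval descriptions have nearly linear size.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$. Unless P = NP, neither the $TSKP$ nor the $RejTSKP$ has a $\max\{n,K\}^{-1+\epsilon}$-approximation algorithm on one-factor instances, even if all $a_i,b_i$ are positive. In particular, the ratios $K^{-1+\epsilon}$ and $n^{-1+\epsilon}$ are not achievable.*

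*Proof.* Let $G$ be a graph on $\{1,\dots,N\}$ with independence number $\alpha$, and fix $t=\lceil2/\epsilon\rceil$. Let $H$ be the $t$-th lexicographic power of $G$. Its vertices are the words in $\{1,\dots,N\}^t$. Two words are adjacent if their letters at the first position where they differ are adjacent in $G$. Number the words in lexicographic order.

Fix a word $v$, a position $s$, and a neighbour $x>v_s$ of $v_s$ in $G$. The words with prefix $(v_1,\dots,v_{s-1},x)$ form an interval. As $s$ and $x$ vary, these intervals partition the later neighbours of $v$. Proposition 3.1 therefore gives an instance with
$$n=N^t,\qquad K\le 1+t(N-1)N^t\le tN^{t+1}.$$
If $A$ is independent in $G$, then $A^t$ is independent in $H$. Hence $OPT\ge\alpha^t/2$.

Suppose that an algorithm as in the statement returns $S$, and put $\rho=(tN^{t+1})^{-1+\epsilon}$. Let $I=I(S)$, or let $I$ be any single word if $S$ is empty. By Proposition 3.1(b),
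$$\tfrac32|I|\ge f(S)\ge\tfrac12\rho\,\alpha^t.$$

Regard the words of $I$ as the leaves of their prefix tree, which has depth $t$. Some node has at least $|I|^{1/t}$ children. Since $I$ is independent in $H$, the letters leading to these children are independent in $G$. In polynomial time we have found an independent set of size at least
$$\alpha\,(\rho/3)^{1/t}\ \ge\ \alpha\,(3t)^{-1/t}N^{-(1+1/t)(1-\epsilon)}\ \ge\ \frac{\alpha}{3}\,N^{-1+\epsilon/2}.$$
By Zuckerman's theorem, P = NP. □

This construction uses very small probabilities and very large penalties. Neither is needed if the weights only have to be ordered.

**Proposition 4.2.** *The lower bound of Theorem 4.1 also holds for ordered instances with equally likely scenarios, in which all $r_i$ and $d_i$ are integers of size $O(n)$.*

*Proof.* Let a graph on $\{1,\dots,n\}$ be given. Take $c=1$ and equally likely scenarios $0,\dots,n$. Put $t_k=(2n)^{k-n-1}$ and
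$$\chi_j^k=\begin{cases}2t_k&\text{if }k<j\text{ and }\{k,j\}\text{ is an edge},\\ t_k/n&\text{if }k<j\text{ otherwise},\\ 1-t_k&\text{if }k=j,\\ 2&\text{if }k>j.\end{cases}$$
The instance is ordered because $2t_k=t_{k+1}/n$ and $t_n\le1/2$. Let $d_j=2(n+1)$, $r_j=1+2(n-j)$ and $\bar r_j=1/(2n)$. Again $r_j=1+d_j\Pr(\chi_j>1)$, and each avoidable rejection now costs 2.

Since $2nt_k\le 1$, scenario $k$ requires an avoidable rejection exactly when $k\in S\setminus I(S)$. Thus $f(S)\ge|S|$ for independent $S$, and $f(S)\le|I(S)|+1/2$ for all $S$. As $K=n+1$, Zuckerman's theorem gives the claim. □

### 4.1. The special case where items can only be added

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that there is no $\eta>0$ for which 3SAT on $N$ variables can be decided in time $O(2^{N^{1-\eta}})$. We use the following consequence of [5, Theorem 1]. Under Almost-ETH, for every fixed $\gamma>0$, no polynomial-time algorithm can distinguish the following cases, given a graph and an integer $s\ge2$:

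(i) the graph has a clique on $s$ vertices;

(ii) every set of $s$ vertices spans at most $\gamma\binom s2$ edges.

**Theorem 4.3.** *Let $\epsilon\in(0,1/2)$. On ordered instances, the $AddTSKP$ has a $(1/2-\epsilon)$-approximation algorithm. Under Almost-ETH, it has no $(1/2+\epsilon)$-approximation algorithm on these instances.*

*Proof.* Here $OPT_0$ is the optimum of a single knapsack problem with weights $\chi^K$. Both terms in Property 2 thus have an FPTAS, and the better of the two solutions proves the first claim.

For the second claim, choose a rational $\delta\in(0,1/4]$ with $(1/2+\epsilon)(2-\delta)>1+4\delta$, and put $\gamma=\delta^5/8$. Let $G$ have vertex set $\{0,\dots,N-1\}$ and $m$ edges, and put $m_0=\binom s2$. We may assume $s\le N$ and $m\ge m_0$.

*Test sets.* Choose a prime $\pi\ge N/\delta$ with $\pi=O(N/\delta)$, and put $h=\lfloor\delta\pi/s\rfloor\ge1$. Let $U_1,\dots,U_J$, with $J=\pi^2$, list the vertex sets
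$$\{v:(xv+y)\bmod\pi<h\},\qquad x,y\in\mathbb Z_\pi .$$
For uniformly random $k$, the events $v\in U_k$ are pairwise independent. Each has probability $\theta=h/\pi\in[\delta/(2s),\delta/s]$. Let $\mu(X)$ be the fraction of indices $k$ with $U_k\cap X=\emptyset$. For nonempty $X$, the union bound and Chebyshev's inequality give
$$1-\theta|X|\le\mu(X)\le\frac1{\theta|X|}.\tag{3}$$

*The instance.* Let $c=1$. For $k\le J$, put $t_k=(2m)^{k-J-1}$ and $p^k=\delta^{J+1-k}$. Scenario $J+1$ receives the remaining probability. There are two kinds of items.

- Each edge $e$ is an item with $r_e=1/m_0$ and $\bar r_e=\delta/m$. In scenario $k\le J$ it weighs $2t_k$ if it meets $U_k$, and $t_k/m$ otherwise. In scenario $J+1$ it weighs $1/m_0$.
- For each $l\le J$ there is a *prize* with second-stage reward $1/(Jp^l)$ and twice that first-stage reward. It weighs $1-t_l$ in scenarios $k\le l$, and 2 in scenarios $k>l$.

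The instance is ordered because $2t_k=t_{k+1}/m$ and $2t_J=1/m\le1/m_0$. The feasible first-stage sets are the sets $S$ of at most $m_0$ edges. Let $V(S)$ be the set of endpoints of the edges in $S$, and define
$$g(S)=|S|/m_0+\mu(V(S)).$$

In scenario $k\le J$, prize $k$ fits beside $S$ exactly when $U_k\cap V(S)=\emptyset$. Adding it contributes $1/J$. Earlier prizes do not fit, and later prizes contribute at most $\sum_{l>k}\delta^{l-k}/J\le2\delta/J$. Added edges contribute at most $\delta$ over all scenarios. Hence
$$g(S)\le f(S)\le g(S)+3\delta.\tag{4}$$

*The gap.* In case (i), the edges of the clique have $g\ge2-\delta$ by (3). By (4) and the choice of $\delta$, a $(1/2+\epsilon)$-approximation algorithm returns a set with $g(S)>1+\delta$.

In case (ii), every feasible $S$ has $g(S)\le1+\delta$. Indeed, if $|V(S)|\ge2s/\delta^2$, then $\mu(V(S))\le\delta$ by (3). Otherwise $V(S)$ lies in a set of $z$ vertices with $s\le z\le2s/\delta^2$. Averaging over its $s$-subsets and using $s^2\le4m_0$, we get
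$$|S|\le\gamma\binom z2\le\frac{8\gamma m_0}{\delta^4}=\delta m_0 .$$

Since $g$ is computable in polynomial time, the algorithm would distinguish (i) from (ii). □

## 5. Approximation algorithms in terms of the number of scenarios

In this section the scenarios are arbitrary.

**Proposition 5.1.** *The $TSKP$, the $RejTSKP$ and the $AddTSKP$ have $\frac1{K+1}$-approximation algorithms.*

*Proof.* Describe the treatment of item $i$ by variables $x_i$ (chosen), $z_i^k$ (kept) and $y_i^k$ (added). Let $P_i$ be the polytope given by
$$0\le z_i^k\le x_i,\qquad 0\le y_i^k\le1-x_i,\qquad z_i^k=y_i^k=0\ \text{ if }\chi_i^k>c .$$
Every point of $P_i$ is a convex combination of a point with $x_i=0$ and a point with $x_i=1$. These two faces are cubes, so $P_i$ has integral vertices. Call them the *options* of $i$. For the two variants, use instead the face where all $y_i^k=0$, or the face where all $z_i^k=x_i$.

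Maximize the total contribution over $\prod_iP_i$, subject to the $K$ capacity constraints. An optimal vertex lies in a face of $\prod_iP_i$ of dimension at most $K$. So at most $K$ items are fractional. Deleting them leaves a solution of value at least $OPT-K\max_iR_i$. Either this solution or the best single item has value at least $OPT/(K+1)$. □

Together with Property 1, this shows that the exponents in Theorem 4.1 are optimal.

**Proposition 5.2.** *For constant $K$, all three problems have a PTAS.*

*Proof.* Each item has at most $2^{K+1}$ options. Put $h=\lceil K/\epsilon\rceil$, and use enumeration if $n\le h$. Otherwise, guess the $h$ items with the largest contributions in an optimal solution, together with their options. All contributions in that solution are nonnegative. So the smallest guessed contribution $v$ satisfies $0\le v\le OPT/h$.

For every other item, replace $P_i$ by the convex hull of its options with contribution at most $v$. Solve the linear program with the guessed options fixed, and delete the at most $K$ fractional items. For the correct guess, the program has value at least $OPT$, and the deletion loses at most $Kv\le\epsilon\,OPT$. □

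## 6. The special case of a random capacity

We now show that Theorem 4.1 depends on the terms $a_i$. Throughout this section $n\ge2$.

**Theorem 6.1.** *On random-capacity instances, the $TSKP$ and the $RejTSKP$ have $\Omega(1/\log^4n)$-approximation algorithms.*

By Property 2 it suffices to treat the $RejTSKP$. Write $w_i$ for the deterministic weights and $C$ for the random capacity, and define
$$\phi_i(x)=r_i-d_i\Pr(C<w_i+x).$$
This is the contribution of $i$ if it is kept whenever it fits beside a load $x$. If all $\phi_i(0)\le0$, the empty solution is optimal. Otherwise, scale rewards and penalties so that $\max_i\phi_i(0)=1$. Some single item then has value 1.

In a solution, let $Z_i$ be the event that the first-stage item $i$ is kept, and let $v_i=r_i-d_i(1-\Pr(Z_i))$ be its contribution. If $v_i\ge0$, then
$$\Pr(C\ge w_i\text{ and }i\text{ is rejected})=\frac{\phi_i(0)-v_i}{d_i}\le\frac1{d_i}.\tag{5}$$
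Consequently, every nonempty set $A$ of such items satisfies
$$\Pr\Big(\max_{j\in A}w_j\le C<w(A)\Big)\le\sum_{j\in A}\frac1{d_j}.\tag{6}$$

### 6.1. Block lists

A *block list* is a list of distinct items, cut into consecutive blocks, such that the penalties are nondecreasing within each block. Let $L_i$ be the total weight of the blocks before that of $i$. Let $W_i$ be the total weight of all items before $i$.

If $i$ is first in its block, its *score* is $\sigma_i=\phi_i(L_i)$. If it has an immediate predecessor $j$ in its block, its score is
$$\sigma_i=\phi_i(L_i)-n\,d_j\Pr(w_i\le C<w_i+W_i).$$

**Lemma 6.2.** *Fix a linear order of the items. Suppose that some block list following this order has nonnegative scores with sum $\sigma^*$. Then a solution of value at least $\sigma^*-1$ can be computed in polynomial time.*

*Proof.* We first turn any block list into a solution whose value is at least its total score. Choose all listed items in the first stage. Given $C$, find in each block the last item $i$ with $w_i+L_i\le C$.

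- If there is no such item, keep nothing from the block.
- If $w_i+W_i\le C$, keep $i$ and all its predecessors in the block.
- Otherwise, keep only $i$.

A block that keeps something keeps a weight of at most $C-L_i$. Applied to the last such block, this proves feasibility.

An item $j$ with $w_j+L_j\le C$ is rejected only if $w_i\le C<w_i+W_i$ for some later item $i$ of its block. The penalties of all predecessors of $i$ in the block sum to at most $n$ times that of its immediate predecessor. The second terms of the scores therefore cover these rejections.

To find a good list, give each listed item a *credit*, which is a multiple of $1/n$ in $[0,\sigma_i]$. The assumed list admits a total credit of at least $\sigma^*-1$. Since $\sigma_i\le1$, there are at most $n^2+1$ possible totals. Let $\Lambda(j,V)$ be the least weight of a credited list that ends in $j$ and has total credit $V$.

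Scores are nonincreasing in $L_i$ and $W_i$. Hence the part of a list before its last block can be replaced by a lightest list with the same last item and total credit. We can thus compute $\Lambda$ along the given order. Starting from the empty list, and from a list attaining each finite $\Lambda(j,V)$, grow one further block item by item. During each such run $L_i$ is fixed, so it suffices to store the lightest list for each last item and total credit. This takes polynomial time, and we output a list of maximum total credit. □

### 6.2. Existence of a good block list

Let $q_i$ be the largest integer power of $3/2$ that is at most $w_i$. Items with the same $q_i$ form a *column*. Items with the same $\lfloor\log_2d_i\rfloor$ form a *row*.

The *first order* sorts the items by nondecreasing $q_i$, and within a column by nonincreasing penalty. The *second order* sorts them by nondecreasing weight.

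**Lemma 6.3.** *Some block list following one of these two orders has nonnegative scores with sum $\Omega(OPT/\log^4n)-O(1)$.*

*Proof.* **Step 1: separating rows and columns.** Take an optimal solution and delete the items with $v_i<1/n$. This loses at most 1. Classify the remaining items by their column and row indices modulo a suitable integer of size $O(\log n)$, and retain the best class. At the loss of a factor $O(\log^2n)$, we may then assume that

- the values $q$ of different columns differ by a factor of at least $3n$;
- penalties in different rows differ by a factor of at least $Q=12n^3$.

In particular,
$$\text{the items in columns lighter than column }q\text{ weigh less than }q/2\text{ in total.}\tag{7}$$

Put $T_i=Z_i\cap\{C<2q_i\}$. Call $i$ *loose* if $d_i\Pr(T_i)\le v_i/2$, and *tight* otherwise.

**Step 2: loose items.** Suppose that the loose items carry at least half of the value. Delete the tight items and reject each loose item $i$ on $T_i$. At least a quarter of the value remains.

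Fix a column $q$ and number its items $1,2,\dots$ in the first order. None of them is kept if $C<2q$, and at most $C/q$ are kept otherwise. Since their penalties are nonincreasing, the column contributes at most $\sum_j u_j$, where
$$u_j=r_j-d_j\Pr\big(C<\max\{2,j\}\,q\big).$$
Retain the items with $u_j>0$ and $j$ in the best residue class modulo 3. Do this in every column, and make each retained item a block of its own.

If $j$ is the $m$-th retained item of its column, then $j\ge3m-2$. By (7),
$$w_j+L_j<\frac{3m+1}2\,q\le\max\{2,j\}\,q.$$
So $\sigma_j\ge u_j>0$, which proves the lemma in this case.

**Step 3: making the columns monotone.** From now on the tight items carry at least half of the value. Delete the loose items. On $T_i$, item $i$ is the only kept item of its column, and $\Pr(T_i)>1/(2nd_i)$.

Let $i$ and $j$ share a column, with $j$ in a higher row. Then $w_j>w_i$. Otherwise $j$ would fit alone but be rejected on $T_i$, and (5) would give $d_j<2nd_i<Qd_i$.

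In each nonempty intersection of a row and a column, retain only a lightest item $i_0$. For each deleted item $i$ of that intersection, keep $i_0$ in place of $i$ on $T_i$. This is feasible. These events are disjoint from one another and from $Z_{i_0}$, and $d_{i_0}>d_i/2$. So $i_0$ gains at least $v_i/4$ for each such $i$, and we lose at most a factor 4. Within each column, weight and row now increase strictly together.

Replace the solution by an optimal one on the remaining items, and again delete the items contributing less than $1/n$. Call the result the *reference solution*. From here on, $Z_i$ and $v_i$ refer to it. By optimality it has the following *exchange property*: in no scenario are there a kept item and two rejected items such that the pair has smaller total weight and larger total penalty than the kept item.

**Step 4: thinning the columns.** In each column of the reference solution, rank the items $1,2,\dots$, starting from the heaviest. Retain those whose rank lies in $[2^\nu,2^{\nu+1})$ and has a prescribed parity. The best choice of $\nu$ and of the parity loses a factor $O(\log n)$.

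Call the retained items *survivors*, and number them $1,2,\dots$ by increasing weight. Let $\Sigma_\ell$ be the total weight of the first $\ell$ survivors. We claim that survivors $j<i$ in the same column $q$ satisfy
$$\Pr(w_i\le C<\Sigma_i)\le\frac{n+2}{Qd_j}.\tag{8}$$

The column has at least 2 and at most $2^{\nu-1}$ survivors. So (7) gives $\Sigma_i<(\frac32\,2^{\nu-1}+\frac12)q\le2^\nu q$. By the parity condition, the reference solution has an item $i'$ ranked strictly between $i$ and $j$. For the event $w_i\le C<2q$, apply (6) to $\{i,i'\}$. For the event $2q\le C<2^\nu q$, apply (6) to the $2^\nu$ heaviest items of the column. All these items lie in higher rows than $j$, which proves (8).

**Step 5: forming groups.** For a survivor $i$, let $\ell_i$ be the largest $\ell\in\{0,\dots,i-1\}$ with $\phi_i(\Sigma_\ell)\ge v_i/2$. It exists because $\phi_i(0)\ge v_i$. Let $x_i$ be the unique integer in $[\ell_i+1,i]$ divisible by the highest power of two, and let $2^{h_i}$ be that power. Retain the survivors with $h_i=h$ for the best $h$, losing a factor $O(\log n)$. Group them by $x_i$.

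The interval $[\ell_i+1,i]$ lies in $(x_i-2^h,x_i+2^h)$, and these open intervals are disjoint for different groups. Hence every item of a group earlier than that of $i$ has index at most $\ell_i$.

We will take one subset of each group as a block, listed in the second order. However the subsets are chosen, $L_i\le\Sigma_{\ell_i}$, and so
$$\phi_i(L_i)\ge v_i/2.\tag{9}$$
It remains to split each group into four parts, such that consecutive items $j<i$ of any part, when that part is used as a block, satisfy
$$d_j\le d_i\qquad\text{and}\qquad\Pr(w_i\le C<w_i+W_i)\le\frac{n+2}{Qd_j}.\tag{10}$$
If $j$ and $i$ share a column, (10) follows from Step 3 and (8).

**Step 6: splitting a group.** Consider the group with $x_i=x$. Its items in the column of survivor $x$ form the first part. Its other items lie in heavier columns; call their set $F$.

Let $i\in F$. Then $\ell_i<x<i$, so $\phi_i(\Sigma_x)<v_i/2$. The event $E_i=Z_i\cap\{C<w_i+\Sigma_x\}$ therefore has probability
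$$\Pr(E_i)\ge\frac{v_i-\phi_i(\Sigma_x)}{d_i}>\frac1{2nd_i}.$$
Every $j\in F$ with $j<i$ has $w_j>\Sigma_x$ by (7). On $E_i$ it thus fits alone but is rejected. This has two consequences.

- By (5), $d_j<2nd_i$. So the rows are nondecreasing along $F$.
- No three items $j<j'<i$ of $F$ share a row. They would lie in different columns by Step 3, so $w_j+w_{j'}<w_i$ by (7), while $d_j+d_{j'}>d_i$. This contradicts the exchange property on $E_i$.

Number the columns met by $F$ consecutively, and split $F$ into three parts by this number modulo 3. Let $j<i$ be consecutive in a part and lie in different columns. Then $F$ contains items $j<j'<i'<i$ in four different columns. By the two consequences above, $i'$ and $i$ lie in higher rows than $j$. Moreover, $W_i\le\Sigma_j<w_{i'}$ by (7). Applying (6) to $\{i,i'\}$ proves (10).

Take the best of the four parts of each group as a block. By (9) and (10), every listed item has
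$$\sigma_i\ge\frac{v_i}2-\frac{n(n+2)}Q\ge\frac{v_i}2-\frac1{4n}\ge\frac{v_i}4 .$$
Altogether we have lost a factor $O(\log^4n)$ and an additive constant. □

*Proof of Theorem 6.1.* Apply Lemma 6.2 to both orders, and compare the two solutions with the best single item. The best of the three has value at least 1. By Lemma 6.3, it also has value at least $\Omega(OPT/\log^4n)-O(1)$. Its value is therefore $\Omega(OPT/\log^4n)$. □

## 7. Conclusion

The hardness of the $TSKP$ does not come only from having many incomparable capacity constraints. With one affine random factor, a single scenario dominates all the others. Yet, unless P = NP, the exponents in the general ratios $1/n$ and $1/(K+1)$ cannot be improved. The picture changes if rejections are forbidden, where ordered instances have the threshold $1/2$ under Almost-ETH. It also changes if only the capacity is random, where a polylogarithmic factor is achievable.

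Three questions remain open here. We do not know whether the random-capacity problem has a constant ratio or even a PTAS. We do not know how well one-factor instances can be approximated when all data are polynomially bounded. Finally, it would be desirable to base Theorem 4.3 on P ≠ NP alone.
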